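# The Breakdown Point of Quasi-Newton Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many gross errors a quasi-Newton method can absorb before it loses superlinear convergence. The objective function is strongly convex with a Lipschitz Hessian, and no step increases its value. When the gradient is correct, the line search has a relative tolerance of the order of the gradient norm. Secant pairs that fail a weak curvature test are skipped. In this setting we prove that BFGS converges R-superlinearly, from any initial point and matrix, when an adversary replaces any fraction below $1/2$ of the secant vectors, or any fraction below $1/3$ of the gradients, by arbitrary vectors. The convergence is even doubly exponential. In dimension $n\ge3$ both thresholds are sharp, and no formula in a regular class containing the Broyden family exceeds them. For the Bregman extensions of BFGS and DFP due to Kanamori and Ohara, the thresholds are at most $1/(n-1)$ and $1/n$ unless the potential is logarithmic. For the standard DFP formula they are zero.

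## 1 Introduction

We consider the minimization of a smooth strongly convex function $f:\mathbb R^n\to\mathbb R$, $n\ge2$. Let $g_k=\nabla f(x_k)$. A quasi-Newton method takes the step $s_k=-\alpha_kB_k^{-1}g_k$ and then corrects the positive definite matrix $B_k$ using the secant vector $y_k=g_{k+1}-g_k$. The two standard corrections are
$$
B^{BFGS}[B;s,y]=B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{s^\top y},\qquad
B^{DFP}[B;s,y]=B^{BFGS}[B^{-1};y,s]^{-1}.
$$

Building on Fletcher's variational result [3], Kanamori and Ohara [7] embedded these formulae in a family of Bregman projections. A *potential* is a strictly convex, decreasing $C^3$ function $V$ on $(0,\infty)$ such that
$$
\nu(z):=-zV'(z)>0,\qquad \beta(z):=\frac{z\nu'(z)}{\nu(z)}<\frac1n,\qquad \lim_{z\to0}\frac{z}{\nu(z)^{n-1}}=0 .
$$
The $V$-BFGS update is the unique positive definite solution of
$$
B_+=\vartheta B^{BFGS}[B;s,y]+(1-\vartheta)\frac{yy^\top}{s^\top y},\qquad \vartheta=\frac{\nu(\det B_+)}{\nu(\det B)}. \tag{1}
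$$
The $V$-DFP update is obtained from it by the inversion above. A constant $\nu$, that is, a logarithmic potential, gives BFGS and DFP.

Using the influence function of robust statistics, they showed that in this family only the BFGS update of $B$ has finite gross error sensitivity. That result concerns an infinitesimal error in one update, and it does not tell us what happens to the iterates. The global counterpart of the influence function is the *breakdown point*, the smallest fraction of arbitrary data that ruins a procedure [4]. The purpose of this paper is to find the breakdown point of superlinear convergence.

The existing theory does not suggest that this number is positive. Byrd and Nocedal [2] obtain linear convergence of BFGS from bounded secant pairs, but their superlinear theorem requires summable relative errors. The non-asymptotic rates in [6, 14] assume exact data. For persistent bounded noise, [5, 16, 17] prove convergence to a neighbourhood of the solution.

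The closest results known to us allow information to be missing, but not false. Powell [12] proved quadratic termination when only some line searches are exact. Kolda, O'Leary and Nazareth [8] proved termination in $n+p$ steps when $p$ updates are skipped.

We show that BFGS also corrects false information, without having to locate it. In the bounds below, **a wrong secant vector costs two iterations and a wrong gradient costs three**. If these costs use up a fraction $\gamma<1$ of the iterations, the R-order is at least $\tau_n^{1-\gamma}$, where $\tau_n>1$ solves
$$
\tau^n=\tau^{n-1}+1 .
$$
For error-free methods, $n$-step quadratic convergence goes back to Burmeister [1], and the number $\tau_n$ appears in the work of Schuller [15] and Ritter [13] under conditions on the iterates; see also [9]. We then show that the costs two and three cannot be lowered when $n\ge3$, and that every other $V$-BFGS or $V$-DFP formula is less robust when $n\ge4$. Table 1 in Section 4 summarizes the results.

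Section 2 describes the error model. Section 3 proves the convergence of BFGS. Section 4 compares the update formulae, and Section 5 contains concluding remarks. The longer proofs are given in the appendices.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $[F,G]$ denotes matrices placed side by side. Convergence is *R-superlinear* if $\|x_k-x^*\|^{1/k}\to0$. The letter $C$ denotes positive constants that may change from line to line.

## 2 Quasi-Newton Methods with Gross Errors

**Assumption 1.**

1. The function $f$ is $C^2$, the level set $\mathcal L=\{x: f(x)\le f(x_0)\}$ is convex, and $mI\preceq\nabla^2f\preceq MI$ on $\mathcal L$, where $m>0$.
2. The Hessian is Lipschitz continuous on $\mathcal L$.

Let $x^*$ be the minimizer. The method receives vectors $\tilde g_k$ and $\tilde y_k$ in place of $g_k$ and $y_k$. A *run* of an update formula $U$ starts from any $x_0$ and any positive definite $B_0$, and satisfies
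$$
x_{k+1}=x_k+s_k,\qquad s_k=-\alpha_kB_k^{-1}\tilde g_k,\qquad \alpha_k\ge0,\qquad f(x_{k+1})\le f(x_k). \tag{2}
$$
The update $B_{k+1}=U[B_k;s_k,\tilde y_k]$ is executed if $s_k\ne0$ and
$$
\|s_k\|^2+\|\tilde y_k\|^2\le\Lambda_k\,s_k^\top\tilde y_k . \tag{3}
$$
Otherwise $B_{k+1}=B_k$.

Here $\Lambda_k>0$ is nondecreasing, with $\Lambda_k=k^{o(1)}$ and $\lim_k\Lambda_k>M+1/m$. Thus every true pair with $s_k\neq0$ passes the test for large $k$. The choice $\Lambda_k=\log(k+2)$ requires no knowledge of $f$. The test does not detect errors of moderate relative size. If all pairs pass it, the method is the unmodified one.

Fix $0<c_1<1/2$, $c_1<c_2<1$ and $K>0$. A step with $\tilde g_k=g_k$ and $\alpha_k>0$ is *accurate* if it satisfies the Wolfe conditions
$$
f(x_{k+1})\le f(x_k)+c_1g_k^\top s_k,\qquad g_{k+1}^\top s_k\ge c_2g_k^\top s_k,
$$
together with
$$
\eta_k:=\frac{|g_{k+1}^\top s_k|}{|g_k^\top s_k|}\le K\|g_k\|. \tag{4}
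$$

**Definition 1 (faults).** Iteration $k$ has a fault of

- *type 1* (failed line search) if $\tilde g_k=g_k$ but the step is not accurate;
- *type 2* (wrong secant vector) if $\tilde y_k\ne\tilde g_{k+1}-\tilde g_k$;
- *type 3* (wrong gradient) if $\tilde g_k\ne g_k$.

Let $N_i(k)$ count the faults of type $i$ in iterations $0,\dots,k-1$, and put
$$
N(k)=N_1(k)+2N_2(k)+3N_3(k).
$$

The times and values of the faults are arbitrary and may depend on the whole run. Type 2 describes curvature information from an unreliable source. A single fault of type 3 contaminates one search direction and two secant vectors. Only the comparison of function values in (2) is always trusted.

**Definition 2 (breakdown point).** Let $\Lambda_k\to\infty$ and $i\in\{2,3\}$. Consider all runs of $U$, on all functions satisfying Assumption 1, that have only finitely many faults of types other than $i$ and do not converge R-superlinearly to $x^*$. The breakdown point $\delta_i^*(U)$ is the infimum of $\limsup_k N_i(k)/k$ over these runs.

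## 3 Convergence Analysis

The following is the main theorem.

**Theorem 1.** *Suppose that Assumption 1 holds and that a run of BFGS satisfies*
$$
\gamma:=\limsup_{k\to\infty}\frac{N_1(k)+2N_2(k)+3N_3(k)}{k}<1 .
$$
*Then, for every $\tau$ with $1<\tau<\tau_n^{1-\gamma}$, we have $\|x_k-x^*\|\le\exp(-\tau^k)$ for all large $k$.*

The next theorem allows every secant vector to be wrong, and does not need a Lipschitz Hessian.

**Theorem 2.** *Suppose that Assumption 1(1) holds. Consider a run of BFGS in which all gradients are correct, all steps satisfy the Wolfe conditions, and all pairs pass (3) with a constant $\Lambda$. For $0<r\le1$ let*
$$
\gamma(r)=\limsup_{k\to\infty}\frac{\#\{j<k:\eta_j>r\}+2\,\#\{j<k:\|\tilde y_j-y_j\|>r\|s_j\|\}}{k}.
$$
*Then $\limsup_k\|x_k-x^*\|^{1/k}\le Cr^{1-\gamma(r)}$, where $C$ depends only on $m$, $M$ and $\Lambda$.*

In particular, if $\eta_k\to0$, R-superlinear convergence follows as soon as the relative secant errors tend to zero along a set of iterations of lower density greater than $1/2$. No summability is required.

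For quadratic functions the count is finite.

**Proposition 3.** *Let $f$ be a strictly convex quadratic and $\Lambda_0\ge M+1/m$. In Definition 1, read "accurate" as "given by an exact line search". Then BFGS satisfies $x_k=x^*$ whenever $k\ge n+N(k)$.*

To prove these results we may assume $g_k\ne0$, since a run that reaches $x^*$ stays there. The BFGS formula commutes with linear changes of variables, so we normalize
$$
\nabla^2f(x^*)=I .
$$
This changes $m$, $M$ and $K$ by constant factors. The executed updates now satisfy (3) with $\Lambda_k$ replaced by a constant multiple $b_k\ge2$. Put
$$
E_k=B_k-I,\quad \Delta_k=\sqrt{f(x_k)-f(x^*)},\quad
\omega_k=\frac{\|y_k-s_k\|}{\|s_k\|},\quad
\cos\theta_k=\frac{s_k^\top B_ks_k}{\|s_k\|\|B_ks_k\|},
$$
with $\omega_k=0$ if $s_k=0$. The sequence $\Delta_k$ is nonincreasing and is comparable to both $\|g_k\|$ and $\|x_k-x^*\|$. Strong convexity and (2) give
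$$
\|s_k\|^2\le\frac2m|g_k^\top s_k|,\qquad \|s_k\|\le\frac2m\|g_k\|. \tag{5}
$$

We need three lemmas, which are proved in Appendix A. The first is the trace and determinant estimate of Byrd and Nocedal [2], rescaled to allow a growing threshold.

**Lemma 4.** *We have $\|B_k\|\le\|B_0\|+kb_k$ and*
$$
\prod_{j<k,\ \text{update executed}}\frac1{\cos\theta_j}\le C_0\,b_k^{k+n},
$$
*where $C_0$ depends only on $B_0$. If the iterations with a correct gradient, a Wolfe step and an executed update have positive lower density, then $\Delta_k\le\exp(-k^{1-o(1)})$.*

The other two lemmas are motivated by a count of dimensions in the spirit of [8, 12]. For a quadratic function, the subspace $\operatorname{span}(g_k)+\operatorname{range}(E_k)$ loses a dimension in an exact step, and gains at most one from a wrong secant vector. Dimension is unstable under perturbation, so we replace it by a volume.

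For $p\in\mathbb R^n$ and a matrix $F$ with $n$ rows, define
$$
\Psi(p;F)=\bigl(p^\top\operatorname{adj}(FF^\top)\,p\bigr)^{1/2},
$$
where adj is the adjugate. Let $P_k$ be the orthogonal projector onto $S_k=\operatorname{span}(g_k,\tilde g_k)$, and put
$$
\Psi_k(r)=\Psi\bigl(g_k;[\,rI,E_k,P_k\,]\bigr),\qquad 0<r\le1 .
$$
By Lemma 11(a) below, $\Psi_k(r)$ is nondecreasing in $r$ and
$$
\Psi_k(r)\ge r^{n-1}\|g_k\|. \tag{6}
$$

**Lemma 5 (step with correct gradients).** *Suppose that $\tilde g_k=g_k$, that $\tilde g_{k+1}=g_{k+1}$, and that the update is executed. Let $\varepsilon=\|\tilde y_k-s_k\|/\|s_k\|$ and $b=b_k$. Then*
$$
\Psi_{k+1}(r)\le b\Bigl(1+\frac{b\varepsilon}r\Bigr)
\Bigl\{\frac2m(r+\omega_k)\Bigl(1+\frac{b\varepsilon}{r\cos\theta_k}\Bigr)+\eta_k\Bigr\}\Psi_k(r).
$$

**Lemma 6 (arbitrary step).** *Let $b=\max\{b_k,\|B_k\|\}$ and*
$$
l_k=\mathbf 1[\tilde g_{k+1}\ne g_{k+1}]+\mathbf 1[\tilde y_k-y_k\notin S_k\cup S_{k+1}].
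$$
*If $\omega_k\le r\le1$, then $\Psi_{k+1}(r)\le Cb^5r^{-l_k}\Psi_k(r)$, where $C$ depends only on $m$.*

*Proof of Theorem 1.* Let $\chi_i(k)$ indicate a fault of type $i$ at iteration $k$. Call the iteration *clean* if it has no fault and $\chi_3(k+1)=0$. Put $d_k=0$ for a clean iteration and $d_k=1+l_k$ otherwise. We claim that
$$
d_k\le\chi_1(k)+2\chi_2(k)+\chi_3(k)+2\chi_3(k+1). \tag{7}
$$
This is immediate if $\chi_2(k)=1$. If $\chi_2(k)=0$, then
$$
\tilde y_k-y_k=(\tilde g_{k+1}-g_{k+1})-(\tilde g_k-g_k)
$$
lies in $S_k\cup S_{k+1}$ unless both gradients are wrong. Hence $l_k\le\chi_3(k+1)(1+\chi_3(k))$, which gives (7).

Choose $k_0$ such that every clean iteration $j\ge k_0$ executes its update. By (7),
$$
W_k:=\sum_{k_0\le j<k}(1-d_j)\ge(1-\gamma-o(1))k .
$$
At least $W_k$ of the first $k$ iterations are clean. Lemma 4 therefore gives
$$
\Delta_k\le\exp(-k^{1-o(1)}). \tag{8}
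$$

By Assumption 1(2) and (4), there is a constant $C_1$ with $\omega_j\le C_1\Delta_j$ for all $j$ and $\eta_j\le C_1\Delta_j$ for clean $j$. Enlarge $k_0$ so that $C_1\Delta_{k_0}<1$. Apply Lemma 5 to the clean iterations, where $\varepsilon=\omega_j$, and Lemma 6 to the others. For $j\ge k_0$ we obtain
$$
\Psi_{j+1}(r)\le\Gamma_j\,r^{1-d_j}\Psi_j(r)\qquad(C_1\Delta_j\le r\le1). \tag{9}
$$
The factors $\Gamma_j$ do not depend on $r$, and Lemma 4 gives $\prod_{k_0\le j<k}\Gamma_j\le e^{O(k\log k)}$.

Let $T_i$ be the first $k\ge k_0$ with $W_k=i$. The integer sequence $W_k$ increases by at most one per step. So $k_0=T_0<T_1<\cdots$ are well defined, and $i\le T_i=O(i+1)$. Put $r_i=C_1\Delta_{T_i}$.

Fix $p\ge n$, and use (9) with $r=r_{\min\{i,p-n\}}$ for $T_i\le j<T_{i+1}$. The exponents $1-d_j$ sum to one on each such interval. Between intervals $r$ does not increase, so changing $r$ does not increase $\Psi$. With (6), we get
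$$
r_{p-n}^{\,n-1}\|g_{T_p}\|\le e^{O(p\log p)}\,\Psi_{k_0}(1)\prod_{i=0}^{p-1}r_{\min\{i,p-n\}} .
$$
The last $n-1$ factors cancel against the left side, and hence
$$
r_p\le e^{O(p\log p)}\prod_{i=0}^{p-n}r_i .
$$

Put $a_i=-\log r_i$ and $A_p=\sum_{i\le p}a_i$. By (8), $A_p\ge p^{2-o(1)}$, which dominates $p\log p$. Thus
$$
A_p-A_{p-1}=a_p\ge(1-o(1))A_{p-n}.
$$
For $0<\epsilon<1$, induction shows that $A_p$, and then $a_p$, is eventually at least a positive multiple of $t^p$, where $t>1$ solves $t^n=t^{n-1}+1-\epsilon$. Consequently $\liminf_pa_p^{1/p}\ge\tau_n$.

Finally, for large $k$ take $p=W_k$. Then $T_p\le k$, so $C_1\Delta_k\le e^{-a_p}$. Since $p\ge(1-\gamma-o(1))k$, the theorem follows. ∎

*Proof of Theorem 2.* Here $b_k=b$ is constant. Lemma 4 gives $x_k\to x^*$, so $\omega_j\le r$ for all large $j$. In Lemma 5, both $\varepsilon$ and $\eta_j$ are bounded by a constant, by (3) and (5).

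Let $\chi_j$ and $\chi_j'$ indicate the two events counted in $\gamma(r)$. If $\chi'_j=0$ and $j$ is large, then $\varepsilon\le Cr$. Hence, for all large $j$,
$$
\Psi_{j+1}(r)\le\frac{C}{\cos\theta_j}\,r^{1-\chi_j-2\chi_j'}\,\Psi_j(r).
$$
Multiply these inequalities, use (6) and Lemma 4, and take $k$-th roots. ∎

*Proof of Proposition 3.* Now $\omega_j=0$, and $\eta_j=0$ on clean iterations. So (9) holds for all $j\ge0$ and $0<r\le1$.

The point $x_k$ does not depend on $\tilde g_k$ or $\tilde y_{k-1}$, so we may assume that neither is faulty. Then (6) and (7) give $\|g_k\|\le C r^{k-N(k)-n+1}$, with $C$ independent of $r$. Let $r\to0$. ∎

## 4 Robustness of the Update Formulae

The upper bounds on the breakdown point depend only on the first-order behaviour of the update. For a symmetric matrix $E$, a unit vector $u$ and a vector $w$, let $v=w-Eu$ and
$$
L_\rho(E,u,w)=E+vu^\top+uv^\top-(u^\top v)uu^\top+\rho\,(u^\top v)(I-uu^\top).
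$$

**Definition 3 (regular formula).** An update formula $U$ is *regular at $c>0$ with index $\rho$* if $-1/(n-1)<\rho<1$ and, as $h\to0$,
$$
U\bigl[c(I+hE);\,s,\,c(s+h\|s\|w)\bigr]=c\bigl(I+hL_\rho(E,s/\|s\|,w)\bigr)+o(h),
$$
uniformly for $s\ne0$ and bounded $E$ and $w$. It is *regular* if this holds for some $c$ and $\rho$.

**Lemma 7.** *BFGS, DFP and their convex combinations are regular at every $c$ with index $0$. The $V$-BFGS and $V$-DFP formulae are regular at every $c$ with index $\rho=\beta/(1-(n-1)\beta)$, where $\beta=\beta(c^n)$ and $\beta=\beta(c^{-n})$, respectively.*

*Proof.* For BFGS, expand the two rank-one terms. For $V$-BFGS, let $\zeta(z)=\log z-(n-1)\log\nu(z)$. Taking determinants in (1) gives
$$
\zeta(\det B_+)-\zeta(\det B)=\log\frac{s^\top y}{s^\top Bs}=h\,u^\top v+O(h^2).
$$
We have $d\zeta/d\log z=1-(n-1)\beta>1/n$ and $d\log\nu/d\log z=\beta$. Therefore $\vartheta=1+h\rho\,u^\top v+o(h)$, and substitution in (1) gives the expansion. The range of $\rho$ follows from $\beta<1/n$.

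Replacing $(B,s,y)$ by $(B^{-1},y,s)$ replaces $(c,E,w)$ by $(1/c,-E,-w)$ to first order. Since $L_\rho$ is linear in $(E,w)$, the claims for DFP and $V$-DFP follow. Convex combinations inherit the expansion. ∎

This index is the coefficient that appears in the influence function computed in [7]. If $\nu$ is not constant, the index is nonzero for some $c$.

We say that $U$ *fails at* $(\delta_1,\delta_2,\delta_3)\in[0,1]^3$ if some run has $\liminf_k\|x_k-x^*\|^{1/k}>0$ and $\limsup_k N_i(k)/k\le\delta_i$ for each $i$, with $N_i$ bounded whenever $\delta_i=0$.

**Theorem 8 (upper bounds).** *Let $n\ge3$, let $U$ be regular at $c$ with index $\rho$, and let $f(x)=c\|x\|^2/2$.*

1. *$U$ fails at $(0,\delta,0)$ for $\delta>1/2$, and at $(0,0,\delta)$ for $\delta>1/3$.*
2. *If $\rho\ne0$, then $U$ fails at $(0,\delta,0)$ for $\delta>1/(n-1)$, and at $(0,0,\delta)$ for $\delta>1/n$.*
3. *If $\rho=0$, then $U$ fails at $(\delta_1,\delta_2,\delta_3)$ whenever $\delta_1+2\delta_2+3\delta_3>1$.*

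Part 3 shows that the threshold in Theorem 1 is sharp for every mixture of faults. All nonzero steps in its proof satisfy the Wolfe conditions. Taking $\delta_1=1$, we see that under the Wolfe conditions alone, any positive density of wrong secant vectors can destroy superlinear convergence. Some accuracy requirement such as (4) is therefore necessary.

Part 2 is sharp for the potentials covered by the convergence theorem of [7].

**Theorem 9 ($V$-BFGS).** *Suppose that Assumption 1 holds and that $\nu$ is bounded above and away from zero. A run of $V$-BFGS converges R-superlinearly if*
$$
\limsup_{k\to\infty}\frac{nN_1(k)+(n-1)N_2(k)+nN_3(k)}{k}<1 .
$$

DFP has the same index as BFGS, but it fails for a different reason.

**Theorem 10 (DFP).** *Let $f(x)=\|x\|^2/2$ and let $h>0$ be sufficiently small. There is a run of DFP with correct gradients and finitely many faults of type 1 such that*
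$$
N_2(k)=O(k^{2/3}),\qquad\|\tilde y_k-y_k\|\le h\|s_k\|,\qquad\inf_k\|x_k-x^*\|>0 .
$$
*There is also a nonconvergent run with $N_1$ bounded, $N_2=0$ and $N_3(k)=O(k^{2/3})$.*

Liu et al. [10] proved that error-free DFP with Wolfe steps converges in two dimensions for strongly convex functions with a Lipschitz Hessian. They also gave counterexamples with a Hölder Hessian. The slowly winding orbit used for Theorem 10 resembles theirs, but here the objective is quadratic and the perturbations have density zero.

Theorems 8, 9 and 10 are proved in Appendices B, C and D. Together with Theorem 1 and Lemma 7, they give the following table.

**Table 1.** Breakdown points for $n\ge3$.

| Update formula | Wrong secant vectors, $\delta_2^*$ | Wrong gradients, $\delta_3^*$ |
|---|---|---|
| BFGS | $1/2$ | $1/3$ |
| Any regular formula | $\le1/2$ | $\le1/3$ |
| $V$-BFGS or $V$-DFP, $\nu$ not constant | $\le1/(n-1)$ | $\le1/n$ |
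| $V$-BFGS, $\nu$ not constant, $\log\nu$ bounded | $1/(n-1)$ | $1/n$ |
| DFP | $0$ | $0$ |

## 5 Concluding Remarks

For $n\ge3$, BFGS has the largest breakdown points that a regular update formula can have. For $n\ge4$, no other $V$-BFGS or $V$-DFP formula attains them. A wrong secant vector damages BFGS in one direction, whereas self-scaling spreads the damage over all directions. The resulting order $1/n$ is reminiscent of the breakdown of M-estimators of scatter [11]. Unlike the gross error sensitivity in [7], these conclusions do not depend on whether $B_k$ or its inverse is stored.

Theorem 1 is asymptotic, and we do not claim that the order $\tau_n^{1-\gamma}$ is optimal. Theorem 8 does not cover the symmetric rank-one formula or methods that store and compare several secant pairs. The exact breakdown points of the formulae strictly between BFGS and DFP also remain to be determined.

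## Appendix A. Proofs of Lemmas 4, 5 and 6

*Proof of Lemma 4.* An executed update adds a positive semidefinite matrix of norm at most $b_j$ and subtracts another positive semidefinite matrix. This gives the bound on $\|B_k\|$.

Let $\psi(B)=\operatorname{tr}B-\log\det B>0$ and $b=b_k$. For an executed update $j<k$, put $t=\|B_js_j\|^2/(b\,s_j^\top B_js_j)$. Since $\det B_{j+1}/\det B_j=s_j^\top\tilde y_j/s_j^\top B_js_j$,
$$
\begin{aligned}
\psi(B_{j+1}/b)-\psi(B_j/b)
&=\frac{\|\tilde y_j\|^2}{b\,s_j^\top\tilde y_j}-t+\log t+\log\frac{b\|s_j\|^2}{s_j^\top\tilde y_j}+\log\cos^2\theta_j\\
&\le2\log b+\log\cos^2\theta_j .
\end{aligned}
$$
Summing and using $\psi(B_0/b)\le\psi(B_0)+n\log b$ gives the product bound.

Suppose that at least $\sigma k$ of the first $k$ iterations are of the stated kind, where $\sigma>0$. The geometric mean of their values of $\cos^2\theta_j$ is at least $k^{-o(1)}$, so the sum of these values is at least $k^{1-o(1)}$. On each such iteration the Wolfe conditions give
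$$
\Delta_j^2-\Delta_{j+1}^2\ge\frac{c_1(1-c_2)}M\cos^2\theta_j\,\|g_j\|^2\ge \frac{\cos^2\theta_j}{C}\,\Delta_j^2 .
$$
The other iterations do not increase $\Delta_j$, and the last assertion follows. ∎

For a matrix $F$ of rank $n$, let $|q|_F=\min\{\|z\|:Fz=q\}$.

**Lemma 11.**

(a) *$\Psi(p;F)$ is a seminorm in $p$ and is nondecreasing in $FF^\top$. It is unchanged when multiples of $p$ are added to columns of $F$ or appended as columns.*

(b) *If $T-I$ has rank one, then $\Psi(p;FT)\le\max\{1,\|T\|\}\,\Psi(p;F)$.*

(c) *If $F$ has rank $n$, then $\Psi(p;F)=|p|_F\det(FF^\top)^{1/2}$ and*
$$
\Psi(p;F+qv^\top)\le(1+|q|_F\|v\|)\,\Psi(p;F).
$$
*In particular, appending a column $q$ multiplies $\Psi$ by at most $1+|q|_F$.*

*Proof.* The adjugate of a positive semidefinite matrix is positive semidefinite. For $p\ne0$, let the columns of $X$ be an orthonormal basis of $p^\perp$. Then $\Psi(p;F)^2=\|p\|^2\det(X^\top FF^\top X)$. These facts give (a).

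In (b), $T$ is the identity on a hyperplane, so at most one of its singular values exceeds one. Hence $T^\top$ expands $(n-1)$-dimensional volumes by at most $\max\{1,\|T\|\}$.

The identity in (c) follows from $|p|_F^2=p^\top(FF^\top)^{-1}p$. The inequality follows from (b), because $F+qv^\top=F(I+zv^\top)$ when $Fz=q$. To append a column, first append a zero column. ∎

In the next two proofs we drop the index $k$ and write $+$ for $k+1$.

*Proof of Lemma 5.* Write $\Phi(p,E)=\Psi(p;[rI,E])$. Both gradients are correct, so Lemma 11(a) gives $\Psi_k(r)=\Phi(g,E)$ and $\Psi_{k+1}(r)=\Phi(g_+,E_+)$. By Lemma 11(c), adding a rank-one matrix $D$ to the second argument multiplies $\Phi$ by at most $1+\|D\|/r$.

Introduce the projectors
$$
Q=I-\frac{gs^\top}{s^\top g},\qquad \Pi=I-\frac{s\tilde y^\top}{s^\top\tilde y},\qquad \|\Pi\|=\frac{\|s\|\|\tilde y\|}{s^\top\tilde y}\le b .
$$
Since $Bs$ is parallel to $g$, we have $QBs=0$ and $B_+=QB\Pi+\tilde y\tilde y^\top/s^\top\tilde y$. Using $\tilde y^\top\Pi=0$, we find
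$$
E_+=QE\Pi+D_1+D_2,\qquad D_1=\frac{g(\tilde y-s)^\top\Pi}{s^\top g},\qquad D_2=\frac{(\tilde y-s)\tilde y^\top}{s^\top\tilde y}.
$$
Here $\|D_1\|\le b\varepsilon/\cos\theta$ and $\|D_2\|\le b\varepsilon$. From $Qg=0$ and $Qs=-QEs$ we also get
$$
g_+=p\pm\eta g,\qquad p:=Qg_+=Q(y-s)-QEs .
$$
By the triangle inequality it suffices to bound $\Phi(g,E_+)$ and $\Phi(p,E_+)$.

The columns of $E_+$ and of $E\Pi+D_2$ differ by multiples of $g$. Lemma 11 therefore yields
$$
\Phi(g,E_+)\le b(1+b\varepsilon/r)\,\Phi(g,E). \tag{10}
$$
Removing $D_1$, $D_2$ and $\Pi$ in turn gives
$$
\Phi(p,E_+)\le b\Bigl(1+\frac{b\varepsilon}r\Bigr)\Bigl(1+\frac{b\varepsilon}{r\cos\theta}\Bigr)\Phi(p,QE). \tag{11}
$$

Let $u=s/\|s\|$, $F=[rI,E]$ and $G=[ru,QF]$. The projector $Q$ is the identity on $u^\perp$, so $QQ^\top\succeq I-uu^\top$. Hence $r^2I+QE^2Q^\top\preceq GG^\top$. The expression for $p$ shows that $|p|_G\le(1+\omega/r)\|s\|$. Thus
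$$
\Phi(p,QE)\le\Psi(p;G)\le(1+\omega/r)\|s\|\det(GG^\top)^{1/2}.
$$
The matrix $QFF^\top Q^\top$ has kernel $\operatorname{span}(u)$, so its adjugate is a multiple of $uu^\top$. It follows that
$$
\det(GG^\top)^{1/2}=r\,\Psi(u;QF)=\frac{r\,\Psi(g;QF)}{|u^\top g|}=\frac{r\,\Psi(g;F)}{|u^\top g|},
$$
where the last equality is Lemma 11(a). With (5), we conclude that
$$
\Phi(p,QE)\le\frac2m(r+\omega)\,\Phi(g,E).
$$
Combining this with (10) and (11) proves the lemma. ∎

*Proof of Lemma 6.* Let $F=[rI,E,P]$. Every $q\in S$ satisfies $|q|_F\le\|q\|$, and every $q\in\mathbb R^n$ satisfies $|q|_F\le\|q\|/r$. Since $s=Bs-Es$ and $Bs\in S$, we obtain from $\omega\le r$ and (5) that
$$
|s|_F\le2b\|s\|,\qquad |y|_F\le3b\|s\|,\qquad |g_+|_F\le\|g\|+|y|_F\le Cb\|g\|.
$$
Moreover $\|g\|\le\|F\|\,|g|_F\le3b|g|_F$. Lemma 11(c) gives $\Psi(g_+;F)\le Cb^2\Psi(g;F)$.

Let $q$ be a unit vector along $\tilde y-y$ if this difference lies outside $S\cup S_+$, and let $q=0$ otherwise. Put $G=[F,P_+,q]$. Appending $P_+$ has the same effect as appending an orthonormal basis of $S_+$ that starts with $g_+/\|g_+\|$. That first vector does not change $\Psi(g_+;\cdot)$. Each of the at most $l_k$ other unit vectors costs a factor at most $2/r$. Hence
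$$
\Psi(g_+;G)\le(2/r)^{l_k}\Psi(g_+;F).
$$
If the update is skipped, deleting the columns $P$ and $q$ finishes the proof.

If the update is executed, then $\|\tilde y\|\le b\|s\|$, and so
$$
|\tilde y|_G\le|y|_F+\|\tilde y-y\|\le Cb\|s\|.
$$
By Lemma 11(c) and (3), adding $\tilde y\tilde y^\top/s^\top\tilde y$ to the block $E$ costs a factor at most $Cb^2$. The matrix $Bss^\top B/s^\top Bs$ has norm at most $b$ and range in $S$, so subtracting it costs at most $1+b$. The block is now $E_+$, and we delete $P$ and $q$ as before. ∎

## Appendix B. Proof of Theorem 8

### B.1 The limit system

Describe the method by the *state* $(E,u)$, where $B=c(I+hE)$ and $u=-x/\|x\|$. An *input* $(w,\xi)$ means that the step length is $1-h\xi$ times the exact one, and that $\tilde y=c(s+h\|s\|w)$. Thus $w\ne0$ is a fault of type 2, and $\xi\neq0$ causes at most a fault of type 1. The input $(0,0)$ is called clean.

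Let $P=I-uu^\top$. Then $s/\|s\|=u-hPEu+O(h^2)$, and so
$$
x_+=-h\|x\|\,(z+O(h)),\qquad z=PEu+\xi u . \tag{12}
$$
As $h\to0$, the transition of states therefore tends to
$$
(E,u)\longmapsto\bigl(L_\rho(E,u,w),\ z/\|z\|\bigr). \tag{13}
$$
The convergence is uniform in $\|x\|$ and on compact sets of states and inputs where $z\ne0$. The map (13) commutes with orthogonal transformations.

In an orthonormal basis with $u=e_i$, the map has a simple description:

- Row and column $i$ are replaced by $w$.
- If this changes the $(i,i)$ entry by $t$, every other diagonal entry changes by $\rho t$. The remaining entries are unchanged.
- For $\xi=0$, the next unit vector points along the off-diagonal part of the *old* column $i$.

Call a state *cyclic* if $u,Eu,\dots,E^{n-1}u$ span $\mathbb R^n$. This is an open condition. A cyclic state has a Lanczos basis $e_1=u,e_2,\dots,e_n$, which depends continuously on the state. In this basis $E$ is a Jacobi matrix, that is, symmetric tridiagonal with positive subdiagonal.

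### B.2 Four moves

Each move starts from a cyclic state written in its Lanczos basis. We take $\xi=0$ unless stated otherwise.

**(R)** *For any Jacobi matrix $J$, some $n$ steps lead to the state $(J,e_1)$. Their inputs depend continuously on the initial state.*

At step 1, set the $(1,n)$ entry to one and the other off-diagonal entries of row 1 to zero. At step $i\ge2$, set the $(i,i-1)$ entry to $J_{i,i-1}$ and the other off-diagonal entries of row $i$ to zero.

Just before step $i<n$, the only nonzero off-diagonal entry of column $i$ is the original $(i+1,i)$ entry. Just before step $n$, it is the $(1,n)$ entry. Hence the unit vectors are $e_1,\dots,e_n,e_1$, and the final off-diagonal entries are those of $J$.

If step $i$ changes its own diagonal entry by $t_i$, the total change of that entry is $(1-\rho)t_i+\rho\sum_jt_j$. This linear map has eigenvalues $1-\rho$ and $1+(n-1)\rho$, both nonzero. We can therefore choose the $t_i$ to produce the diagonal of $J$.

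**(A)** *One clean step and one fault of type 2 can lead to another cyclic state.*

The clean step makes row 1 zero and gives $u=e_2$. Next take $w=te_1+e_3$ with $t>0$. The result is a Jacobi matrix whose diagonal does not depend on $t$, with $u=e_3$.

If this state is not cyclic, some eigenvector has third component zero. An eigenvector of a Jacobi matrix has neither a zero last component nor two consecutive zeros. So $n\ge4$, and the leading block of size $2$ shares an eigenvalue with the trailing block of size $n-3$. This is impossible for large $t$, since the eigenvalues of the leading block are $\pm t+O(1)$.

**(B)** Let $\rho\ne0$ and $n\ge4$. From the diagonal $a_1,\dots,a_n$ of the Jacobi matrix define
$$
R_0=0,\qquad R_i=(1-\rho)R_{i-1}-a_i .
$$
Call a cyclic state *separated* if $R_1,\dots,R_{n-2}$ are distinct. Such states exist because the $a_i$ are arbitrary.

*From a separated state, $n-2$ clean steps and one fault of type 2 can lead to another separated state.*

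The $i$-th clean step changes its own diagonal entry by $-(a_i+\rho R_{i-1})=R_i-R_{i-1}$. After $n-2$ clean steps we have $u=e_{n-1}$. The matrix is the direct sum of $\operatorname{diag}(\lambda_1,\dots,\lambda_{n-2})$ and a Jacobi block of size 2, where the numbers $\lambda_i=\rho(R_{n-2}-R_i)$ are distinct.

Now set all off-diagonal entries of row $n-1$ to one, and change its diagonal entry by $t$. The new state has $u=e_n$ and is cyclic. Its Lanczos basis consists of $e_n$, $e_{n-1}$, and the Lanczos basis of $\operatorname{diag}(\lambda_i)$ started from the normalized vector of ones. This basis does not depend on $t$.

As functions of $t$, the new $a_2$ has slope $1$ and every other new $a_i$ has slope $\rho$. Hence the new $R_i$ are affine in $t$, with slopes
$$
-\rho\quad(i=1),\qquad -1-\rho(1-\rho)^{i-1}\quad(2\le i\le n-2).
$$
The slopes with $i\ge2$ are distinct because $0<1-\rho\ne1$. One of them equals $-\rho$ only if $\rho(1-\rho)^{i-2}=-1$. This is impossible for $\rho>0$. For $\rho<0$ it is excluded by
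$$
|\rho|(1+|\rho|)^{i-2}<\frac{e}{n-1}<1 .
$$
So the new state is separated for all but finitely many $t$.

**(C)** *If $\rho=0$ and $E$ is singular, the input $w=0$, $\xi=1$ leads to another cyclic state with a singular matrix.*

The new matrix is $0\oplus J'$, where $J'$ is the trailing block of $E$ of size $n-1$. The new unit vector is a combination of $e_1$ and $e_2$ with nonzero coefficients. By strict interlacing of eigenvalues, $J'$ is nonsingular. The two blocks thus have disjoint spectra, and the new state is cyclic.

### B.3 Construction of the run

Let $\ell$ be a large integer. Start from $Z_0=(J,e_1)$, with $J$ a Jacobi matrix, and perform the following moves.

- For part 1, and for part 2 when $n=3$, perform (A) $\ell$ times.
- For part 2 when $n\ge4$, choose $Z_0$ separated and perform (B) $\ell$ times.
- For part 3, choose $J$ singular. Perform (C) $\lfloor\delta_1\ell\rfloor$ times, and then (A) $\lfloor\delta_2\ell\rfloor+\lfloor\delta_3\ell\rfloor$ times.

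There is a compact neighbourhood $\mathcal N$ of $Z_0$ on which the same inputs give a well-defined orbit of (13) ending in a cyclic state. From that state, (R) leads exactly to an orthogonal image of $Z_0$. Along all these cycles, the states and inputs are bounded and $\|z\|\ge z_0>0$.

For sufficiently small $h$, the actual method therefore carries every state of $\mathcal N$ into an orthogonal image of $\mathcal N$. The same holds from every orthogonal image of $\mathcal N$, with transformed inputs and the same $h$. We may thus repeat the cycle forever. By (12), every step satisfies $\|x_+\|\ge(hz_0/2)\|x\|$, so $\liminf_k\|x_k\|^{1/k}>0$.

For small $h$ all steps satisfy the Wolfe conditions, and those with $\xi=0$ are accurate. The pairs satisfy (3) with the constant $c+1/c+O(h)$. They all pass the test if we begin the run with finitely many steps of length zero, so that $\Lambda_k$ has exceeded this value.

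Any fault of type 2 in this run can be exchanged for a fault of type 3. Report $\tilde g_{k+1}=g_k+\tilde y_k$, take a step of length zero, and then report the correct gradient at the same point. This inserts one iteration and changes nothing else.

In part 1, the densities tend to $1/2$ without the exchange and to $1/3$ with it, as $\ell\to\infty$. In part 2 they tend to $1/(n-1)$ and $1/n$.

In part 3, exchange the faults in $\lfloor\delta_3\ell\rfloor$ of the moves (A). Implement (R) with a type $i\in\{2,3\}$ for which $\delta_i>0$. Such a type exists because $\delta_1\le1$. The densities then tend to $\delta_i/(\delta_1+2\delta_2+3\delta_3)$. In every case, a sufficiently large $\ell$ proves the assertion. ∎

## Appendix C. Proof of Theorem 9

Let $\nu_k=\nu(\det B_k)$ and $\bar B_k=B_k/\nu_k$. As observed in [7, Section 4], an executed update (1) can be written as
$$
\bar B_{k+1}=B^{BFGS}[\bar B_k;s_k,\tilde y_k/\nu_{k+1}].
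$$
Keep the numbers $\nu_k$ and normalize the variables as in Section 3. Since $\log\nu_k$ is bounded, Lemma 4 applies to $\bar B_k$.

Call $j$ *good* if iterations $j,\dots,j+n-1$ have no fault of type 1 or 3, and iterations $j,\dots,j+n-2$ have no fault of type 2. By hypothesis, good indices have positive lower density. Lemma 4 gives $\Delta_j\le\exp(-j^{1-o(1)})$ and $\|\bar B_j\|\le j^{O(1)}$. It suffices to show that $\Delta_{j+n}\le\Delta_j/j$ for all large good $j$, since then $\Delta_k^{1/k}\to0$.

Suppose this inequality fails. Then $\|g_j\|,\dots,\|g_{j+n}\|$ agree up to factors $O(j)$. Let $u_i=s_i/\|s_i\|$ and $v_i=g_i/\|g_i\|$. Write $\approx$ for equality up to an error $j^{O(1)}\Delta_j$, which tends to zero. We show by induction on $l$ that, for $j\le i<l$,
$$
u_i^\top v_l\approx0\quad(l\le j+n),\qquad
\bar B_lu_i\approx u_i/\nu_{i+1},\quad u_i^\top u_l\approx0\quad(l<j+n).
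$$

For $i=l-1$, the first two relations follow from (4), the secant condition, and $y_i/\|s_i\|\approx u_i$.

For $i<l-1$, they follow from the three relations at $l-1$. Indeed, $g_l-g_{l-1}=y_{l-1}$, and (5) bounds $\|s_{l-1}\|$. Also, $\bar B_l-\bar B_{l-1}$ is a combination of $v_{l-1}v_{l-1}^\top$ and $y_{l-1}y_{l-1}^\top/\|s_{l-1}\|^2$ with coefficients bounded by $j^{O(1)}$.

The third relation follows from the first two, because $\bar B_lu_l$ is a multiple of $v_l$ of norm at most $j^{O(1)}$.

Thus the Gram matrix of the $n+1$ vectors $u_j,\dots,u_{j+n-1},v_{j+n}$ is close to the identity for large $j$. This is impossible in $\mathbb R^n$. ∎

## Appendix D. Proof of Theorem 10

With a block-diagonal initial matrix, it suffices to work in $\mathbb R^2$. Fix $\zeta>0$ with $\zeta^2\le\min\{c_2,K/2\}$. Choose $t_k\in\{0,h\}$ so that $t_0=0$ and $\sum_{j\le k}t_j=h\lfloor k^{2/3}\rfloor$.

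We construct positively oriented orthonormal frames $(u_k,v_k)$ such that
$$
H_k:=B_k^{-1}=u_ku_k^\top+\lambda_k^2(v_k+t_ku_k)(v_k+t_ku_k)^\top,\qquad
x_k=-a_k(\zeta\lambda_ku_k+v_k). \tag{14}
$$
Start with $a_0=1$ and $\lambda_0=1/(2\mu)$, where $\mu$ is large. The constants in the $O$-terms below depend only on $\zeta$ and $h$.

The direction $-H_kx_k$ makes an angle $\varphi$ with $u_k$, where
$$
\tan\varphi=\frac{\lambda_k^2(1+t_k\zeta\lambda_k)}{\zeta\lambda_k+t_k\lambda_k^2(1+t_k\zeta\lambda_k)}=\frac{\lambda_k}{\zeta}+O(\lambda_k^2).
$$
Rotate the frame through $\varphi$ to obtain $(u_{k+1},v_{k+1})$. Then $s_k=y_k=\|s_k\|u_{k+1}$. Report
$$
\tilde y_k=\|s_k\|z,\qquad z=u_{k+1}-t_{k+1}v_{k+1}.
$$

In two dimensions,
$$
H-\frac{Hzz^\top H}{z^\top Hz}=\frac{\det H}{z^\top Hz}\,z^\perp(z^\perp)^\top,
$$
where $z^\perp$ is $z$ rotated through a right angle. Since $\det H_k=\lambda_k^2$, the DFP update has the form (14) with $\lambda_{k+1}^2=\lambda_k^2/z^\top H_kz$, whatever the step length. Moreover,
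$$
z^\top H_kz=(\cos\varphi+t_{k+1}\sin\varphi)^2+O(\lambda_k^2),
$$
and therefore
$$
\frac1{\lambda_{k+1}}=\frac1{\lambda_k}+\frac{t_{k+1}}\zeta+O(\lambda_k). \tag{15}
$$

In the new frame,
$$
-x_k=a_k(\zeta\lambda_k\cos\varphi+\sin\varphi)\,u_{k+1}+a_k(\cos\varphi-\zeta\lambda_k\sin\varphi)\,v_{k+1}.
$$
Let $a_{k+1}$ be the second coefficient, so that $a_{k+1}=a_k(1-O(\lambda_k^2))$. Choose the step that reduces the first coefficient to $a_{k+1}\zeta\lambda_{k+1}$. This preserves (14). For small $\lambda_k$ the step is positive, is shorter than the exact step, and satisfies
$$
\eta_k=\frac{\zeta^2}{1+\zeta^2}+O(\lambda_k)<\zeta^2 .
$$

Let $\sigma=h/(2\zeta)$. We claim that $1/\lambda_k\ge\mu+\sigma k^{2/3}$ for all $k$, provided $\mu\ge1$ is large. If the claim holds before $k$, then $\sum_{j<k}\lambda_j\le1+3k^{1/3}/\sigma$. By (15),
$$
\frac1{\lambda_k}\ge2\mu+2\sigma(k^{2/3}-1)-C\Bigl(1+\frac{3k^{1/3}}\sigma\Bigr)\ge\mu+\sigma k^{2/3}.
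$$
The last inequality holds for all $k$ once $\mu$ is large, which proves the claim.

Consequently $\sum_k\lambda_k^2\to0$ as $\mu\to\infty$. For large $\mu$ we thus have $\|g_k\|=\|x_k\|\ge a_k\ge1/2$. It follows that $\eta_k<\min\{c_2,K\|g_k\|\}$. The first Wolfe condition holds because $c_1<1/2$ and the step is shorter than the exact one. Hence all these steps are accurate.

The pairs satisfy (3) with the constant $2+h^2$. For small $h$ they pass the test after finitely many initial steps of length zero. This proves the first assertion. The second follows by exchanging faults of type 2 for faults of type 3, as in Appendix B.3. ∎
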